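# The Error Floor of Wasserstein Proximal Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much value Wasserstein Proximal Policy Gradient (WPPG) can lose in the long run when its critic is almost exact. With an exact critic the loss is zero. From action dimension three on, however, the worst-case loss does not tend to zero with the critic error, even for independent, unbiased errors with small action-gradients. On a $d$-dimensional cube or ball of diameter $D$, its limit equals $\tau\Psi(D^2/2\eta\tau)/(1-\gamma)$ up to a factor $1-O(d^{-1/2})$, for an explicit function $\Psi$ and every step size $\eta$, temperature $\tau$ and discount $\gamma$. For rewards in $[0,1]$, errors of size $e^{-c/\tau}$ already suffice, and this order is sharp. We also give one MDP, with scalar actions and linear rewards, in which policy evaluation amplifies arbitrarily small errors into a constant loss at low temperature.

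## 1 Introduction

Policy optimization is run with a learned critic, so its guarantees have to survive critic errors. For updates in the Kullback–Leibler (KL) geometry they do: the long-run loss is linear in the error, with polynomial constants (Cen et al., 2022; see also Lan, 2023).

Zhu et al. (2026a) replace the KL proximal term by the squared Wasserstein distance. Their Theorem 2 bounds the long-run loss of the resulting method, WPPG, by $O(\epsilon+\sigma)$, where $\epsilon$ is the bias of the critic and $\sigma$ is the error in its action-gradient. That theorem concerns the step size $1/(\gamma\lambda\tau)$, and the value of $\lambda$ they verify is exponentially small in $1/\tau$. At such a step size the Wasserstein term is almost switched off.

We ask what happens at all other step sizes: *how much can an almost exact critic cost?* Our findings are the following.

- We identify the worst-case loss in the limit of vanishing error, up to a constant factor in every dimension $d\ge3$, and with the exact constant as $d\to\infty$ on cubes and balls. It is positive for every step size and temperature. The lower bound needs only one state and unbiased i.i.d. errors. For bounded rewards, either the step size must be exponentially large or the critic must be exponentially accurate.
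- The cause is geometric, and it is the same one that makes Sard's theorem fail for $C^2$ functions on $\mathbb R^3$. With one state, the worst-case loss is linear in the error for $d=1$ and admits no Hölder bound for $d=2$.
- With many states, neither low dimension nor smoothness protects the method at low temperature. One fixed MDP with scalar actions turns arbitrarily small errors into a loss of almost half of the value range.

### 1.1 Related Works

**On Wasserstein policy optimization.** Šiška & Zhang (2026) and Zhu et al. (2026b) prove global convergence of Wasserstein policy gradient with an exact critic. Huang et al. (2026) bound the effect of critic errors on a Langevin actor. Song et al. (2023) compare the Wasserstein update on finite action sets with policy iteration. Our upper bounds adapt this comparison, the log-Sobolev argument of Zhu et al. (2026b), and the error propagation of Bertsekas & Tsitsiklis (1996). Our main contribution is the lower bounds, for which we know of no precedent for WPPG.

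**On inexact gradient methods.** Di Marino et al. (2025) treat inexact Wasserstein proximal steps under convexity and summable errors. In finite dimensions, persistent errors are controlled through Sard-type theorems (Tadić & Doucet, 2017; Bolte et al., 2024). Without enough smoothness, Whitney's (1935) arcs of critical points are a known obstruction (Hurley, 1995). In our setting the rewards are smooth and the exact method has a single, globally attracting fixed point. The arcs enter through the proximal cost.

**On noise-induced transport.** That zero-mean fluctuations of a potential can move mass uphill is the ratchet effect (Reimann, 2002; Kinderlehrer & Kowalczyk, 2002). We borrow that idea, and we analyze our ratchet as a form of pairwise averaging (Boyd et al., 2006).

## 2 Preliminaries

### 2.1 Entropy-Regularized Reinforcement Learning

Consider an MDP with a countable state space $\mathcal S$, reward $r$, transition kernel $P$ and discount $\gamma\in(0,1)$. The action set $\mathcal A\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$. Write $\langle f,q\rangle=\int f\,dq$, $\mathsf H(q)=\int q\log q$ and $\operatorname{osc}f=\sup f-\inf f$.

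For a temperature $\tau>0$, define statewise
$$\mathcal T^\pi V=\langle r+\gamma PV,\pi\rangle-\tau\mathsf H(\pi),\qquad \mathcal TV=\tau\log\int_{\mathcal A}e^{(r+\gamma PV)/\tau}\,da .$$
These are monotone $\gamma$-contractions with fixed points $V^\pi\le V^\star$. Put $Q^\pi=r+\gamma PV^\pi$, and let $G_f$ be the probability density proportional to $e^{f/\tau}$. Then
$$\mathcal TV-\mathcal T^\pi V=\tau\,\mathsf{KL}(\pi\,\|\,G_{r+\gamma PV}).\tag{1}$$
With one state, $V^\star-V^\pi=\tau\mathsf{KL}(\pi\|G_r)/(1-\gamma)$.

### 2.2 WPPG with an Inexact Critic

For a step size $\eta>0$, set
$$c(a,a')=\frac{|a-a'|^2}{2\eta},\qquad \mathcal C=\frac{\mathsf W_2^2}{2\eta},\qquad b=\frac{D^2}{2\eta},\qquad\beta=\frac b\tau .$$
Given critic errors $e_k(s,a)$, the update analyzed by Zhu et al. (2026a) is
$$\pi_{k+1}(\cdot|s)=\arg\max_q\Big\{\langle Q^{\pi_k}(s,\cdot)+e_k(s,\cdot),q\rangle-\tau\mathsf H(q)-\mathcal C\big(q,\pi_k(\cdot|s)\big)\Big\}.\tag{2}$$
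All our results concern (2), not its neural implementation. The *loss* is $E_k=\|V^\star-V^{\pi_k}\|_\infty$.

**Assumption 1.** The reward and the errors are bounded, and $\sup_s\mathsf H(\pi_0(\cdot|s))<\infty$. At each state, $r$, $e_k$ and $P$ (in total variation) are Lipschitz in the action.

This assumption is in force throughout. No bound on the Lipschitz constants is required.

## 3 The Error Floor and the Geometry of the Action Set

### 3.1 The Worst-Case Floor

**Definition 1.** Errors have *size* $\varepsilon$ if, almost surely, $|e_k|\le\varepsilon$ and $|\nabla_ae_k|\le\varepsilon$ for all $k$. For fixed $\mathcal A,\eta,\tau,\gamma$, the *error floor* $\mathcal E(\varepsilon)$ is the supremum of $\limsup_k\mathbb E\,E_k$ over all MDPs, initial policies and errors of size $\varepsilon$.

We will compare it with
$$\mathcal F=\frac{\tau\,\Psi(\beta)}{1-\gamma},\qquad \Psi(x)=\max_{0\le p\le1}\big\{\log(1-p+pe^x)-px\big\}.\tag{3}$$
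Explicitly, $\Psi(x)=u-1-\log u$ with $u=x/(1-e^{-x})$. This function is known from differential privacy (Dong et al., 2020). The quantity $(1-\gamma)\mathcal F$ is asymptotic to $D^2/(2\eta)$ when $\eta\tau\ll D^2$, and to $D^4/(32\eta^2\tau)$ when $\eta\tau\gg D^2$.

### 3.2 Whitney Arcs

**Definition 2.** The *Whitney constant* $\kappa(\mathcal A)\in[0,1]$ is the supremum of the $\kappa$ for which some continuous $\psi:[0,1]\to\mathcal A$ satisfies
$$|\psi(t)-\psi(t')|^2\ge\kappa D^2|t-t'|\quad\text{for all }t,t'.\tag{4}$$

Along a segment, the total cost $\sum c$ of a journey can be made arbitrarily small by taking short steps. Along an arc satisfying (4), every journey from end to end costs at least $\kappa b$. The notion is a variant of the lower quadratic length of Besicovitch & Schoenberg (1961), which vanishes for planar arcs.

**Proposition 1.** *If $d\ge3$, then $\kappa(\mathcal A)>0$. If $\mathcal A$ is a cube or a ball, then $\kappa(\mathcal A)\ge1-C/\sqrt d$ for an absolute constant $C$.*

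The first statement follows directly from Assouad (1983). The second is in the spirit of Kahane's (1981) quasi-helices. See Appendix A.

## 4 Error Analysis

### 4.1 Upper Bounds

Let $\lambda_{\mathcal A}>0$ be the log-Sobolev constant of the uniform law on $\mathcal A$.

**Theorem 1.** *Suppose $|e_k|\le\varepsilon$ for all $k$, and let $\Delta=\frac{\operatorname{osc}r+b}{1-\gamma}+\frac{2\varepsilon}{(1-\gamma)^2}$. Then*
$$\text{(i)}\quad E_k\le\gamma^kE_0+\mathcal F+\frac{2\varepsilon}{(1-\gamma)^2},\qquad\quad\text{(ii)}\quad\limsup_kE_k\le\frac{4\varepsilon}{(1-\gamma)^2}\Big(1+\frac{2e^{\Delta/\tau}}{\lambda_{\mathcal A}\eta\tau}\Big).$$

The proof is in Appendix B.2. The first bound contains a term that ignores the quality of the critic, and the second contains an exponential factor. We now show that both are unavoidable.

### 4.2 Unbiased Critic Errors

**Theorem 2.** *Let $0<\kappa<\kappa(\mathcal A)$. There is $C=C(\mathcal A,\kappa)$ with the following property. For all $\eta,\tau,\gamma$ and all $\delta\in(0,1/C)$, there are a one-state MDP with a smooth reward*
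$$0\le r\le5b+C\tau\big(\log(1/\delta)+|\log\beta|\big)$$
*and smooth i.i.d. errors with*
$$\mathbb E\,e_k(a)=0\ \text{ for all }a,\qquad|e_k|\le2b\delta^2,\qquad|\nabla e_k|\le6b\delta/D,$$
*such that $\liminf_k\mathbb E\,E_k\ge\kappa^2\mathcal F$ from every initial policy.*

*Proof sketch.* Place narrow reward peaks along a Whitney arc, at spacing $\delta D$. Mass moves between neighboring peaks only when the gain exceeds the toll $b\delta^2$. At each iteration, the error raises a small tent around a random peak. The tent pays the toll, slightly overpaying in one direction and underpaying in the other. These asymmetries add up along the arc to a spurious reward of height about $\kappa b$. By (4), no long jump can profitably undo it. The iterates therefore approach the Gibbs policy of the wrong reward. The full proof is in Appendix B.3.

Theorems 1 and 2 and Proposition 1 give the main result.

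**Corollary 1.** *For all $\eta,\tau,\gamma$ we have $\mathcal E(0)=0$ and*
$$\kappa(\mathcal A)^2\,\mathcal F\ \le\ \lim_{\varepsilon\downarrow0}\mathcal E(\varepsilon)\ \le\ \mathcal F .$$
*The limit is positive if $d\ge3$. On cubes and balls it equals $(1-O(d^{-1/2}))\mathcal F$, uniformly in $\eta,\tau,\gamma$.*

The reward range in Theorem 2 grows only like $\tau\log(1/\delta)$. This locates the critical accuracy for bounded rewards.

**Corollary 2.** *Let $d\ge3$ and $0<\kappa<\kappa(\mathcal A)$. There is $c_*=c_*(\mathcal A,\kappa)>0$ such that, for all small $\tau$ and all $5D^2\le\eta\le e^{c_*/\tau}$, the following hold for rewards in $[0,1]$.*

*(a) In some one-state MDP, unbiased i.i.d. errors of size $e^{-c_*/\tau}$ give $\liminf_k\mathbb E\,E_k\ge\kappa^2\mathcal F$.*

*(b) In every MDP, errors of size $e^{-4/((1-\gamma)\tau)}$ give $\limsup_kE_k\le e^{-1/\tau}\mathcal F$.*

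*Remark 1.* The errors in Theorem 2 satisfy Assumption 4 of Zhu et al. (2026a) with zero bias. There is no conflict with their theorem, which uses an exponentially large step size. Corollary 2 shows that, at step sizes $\eta\ge5D^2$ polynomial in $1/\tau$, any bound $K(\epsilon+\sigma)$ valid for all rewards in $[0,1]$ must have $K\ge e^{\Omega(1/\tau)}$.

*Remark 2.* The KL update has no such floor. With one state and a uniform start, $\tau\log(\pi_k/G_r)$ is asymptotically a constant plus a weighted average of past errors. The long-run loss is thus at most $2\varepsilon/(1-\gamma)$, whatever $r,d,\eta,\tau$ are.

The dependence on dimension is real.

**Proposition 2.** *Fix $\eta,\tau,\gamma$ and consider one-state MDPs with errors of size $\varepsilon$.*

*(a) If $d=1$, then $\limsup_kE_k\le\dfrac{\varepsilon D^2(\varepsilon+D/\eta)}{2\tau(1-\gamma)}$ for every reward.*

*(b) If $d=2$, then for every $\nu>0$ and all small $\varepsilon$, some smooth reward and unbiased i.i.d. errors give $\liminf_k\mathbb E\,E_k\ge\varepsilon^\nu$.*

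The proof is in Appendix B.4.

### 4.3 Amplification by Policy Evaluation

The rewards in Theorem 2 become steeper as the error shrinks. With many states, a single smooth MDP with $d=1$ suffices.

Let $\mathcal A=[-1,1]$ and $\omega=1000/\gamma$. The states are the finite words $s$ over $\{0,1,2\}$, with length $|s|$ and root $\varnothing$. With $\alpha_i=2\pi i/3$, define
$$r(s,a)=20^{-|s|}a,\qquad P(\varnothing|s,a)=\tfrac12,\qquad P(si|s,a)=\tfrac16\big(1+\cos(\omega a-\alpha_i)\big).\tag{5}$$

**Theorem 3.** *Consider the MDP (5), and let $\eta\le10^{-6}\gamma$ and $\varepsilon>0$. There are a deterministic periodic error sequence of size $\varepsilon$ and $\tau_0>0$ such that, for all $\tau<\tau_0$ and every initial policy,*
$$\liminf_k\big[V^\star(\varnothing)-V^{\pi_k}(\varnothing)\big]\ge\frac{0.9}{1-\gamma}.$$

*Proof sketch.* A slowly traveling wave in the critic carries the action along with it. If the actions at the three children of a state oscillate with phase offsets $\alpha_i$, their values create a traveling wave in the *true* $Q$-function of the parent. Each level operates on a reward scale twenty times larger than the level below it. Errors confined to one deep level therefore hold the root action near $-1$. The full proof is in Appendix B.5.

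*Remark 3.* Multiplying $r,e_k,\tau$ and $1/\eta$ by a common factor leaves the iterates unchanged. For any $\eta$, a rescaled copy of (5) thus loses an absolute constant times $\gamma b/(1-\gamma)$. For $\gamma\ge1/2$ this is the order of Theorem 1(i).

## 5 Conclusion

For WPPG, the step size sets an error floor that critic accuracy cannot remove uniformly over problems, and we have computed this floor. We have not determined whether the one-state floor vanishes with the error when $d=2$, nor the exact constant in a fixed dimension.

## A Proof of Proposition 1

**Lemma 1** (Assouad, 1983, Proposition 4.4)**.** *For $n\ge2$ and $1/n<p<1$, there are $\psi:[0,1]\to\mathbb R^n$ and $C$ such that $C^{-1}|t-t'|^p\le|\psi(t)-\psi(t')|\le C|t-t'|^p$.*

Take $n=3$ and $p=1/2$. A scaled copy of the curve fits in $\mathcal A$, which proves the first claim. We also obtain a continuous $\psi_0:[0,1]\to[0,1]^3$ with $|\psi_0(t)-\psi_0(t')|^2\ge c_0|t-t'|$.

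Let $\mathcal A=[0,1]^d$ with $d$ large, so that $D^2=d$. Put $L=\sqrt d$, $m=\lceil L/(2c_0)\rceil$ and $N=d-6m$. For $t\in[0,N]$, let $u(t)\in[0,1]^{6m}$ consist of $m$ copies of
$$\Big(\psi_0\big(\tfrac{1+\cos(2\pi t/L)}2\big),\ \psi_0\big(\tfrac{1+\sin(2\pi t/L)}2\big)\Big),$$
and let $v(t)\in[0,1]^N$ have coordinates $v_j(t)=\min\{1,(t-j+1)_+\}$.

If $|t-t'|\le L/2$, then
$$|u(t)-u(t')|^2\ge mc_0\,|\sin(\pi(t-t')/L)|\ge|t-t'| .$$
The numbers $|v_j(t)-v_j(t')|$ sum to $|t-t'|$, and at most two of them lie in $(0,1)$. Since $x^2\ge x-\frac14$, for $|t-t'|\ge L/2$ we get
$$|v(t)-v(t')|^2\ge|t-t'|-\tfrac12\ge(1-1/L)|t-t'| .$$
The curve $(u,v)$ therefore gives $\kappa(\mathcal A)\ge(1-1/L)N/d\ge1-C/\sqrt d$. A ball contains a cube of the same diameter. ∎

## B Proofs of the Main Results

### B.1 Technical Lemmas

We use two standard facts.

**Lemma 2** (Santambrogio, 2015, Section 8.3 and Theorem 1.17)**.** *Let $f$ be Lipschitz on $\mathcal A$ and let $\mu$ be a probability density. The functional $\langle f,q\rangle-\tau\mathsf H(q)-\mathcal C(q,\mu)$ has a unique maximizer $\rho$, and*
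$$\tau\log\rho=f-\varphi+\mathrm{const}.$$
*Here $\varphi$ is a $c$-concave Kantorovich potential, and $a\mapsto a-\eta\nabla\varphi(a)$ is the optimal map from $\rho$ to $\mu$.*

The potential $\varphi$ is an infimum of functions $c(\cdot,a')+\mathrm{const}$. Hence $\operatorname{osc}\varphi\le b$, and $\varphi$ is $(D/\eta)$-Lipschitz.

**Lemma 3** (Holley & Stroock, 1987)**.** *If $\operatorname{osc}f\le\Delta$ and $\lambda=\lambda_{\mathcal A}e^{-\Delta/\tau}$, then $2\lambda\,\mathsf{KL}(q\|G_f)\le\int|\nabla\log(q/G_f)|^2dq$.*

**Lemma 4.** *(a) The function $\Psi$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$. It satisfies $\Psi(x)\ge\min\{x,x^2\}/10$, and $\Psi(tx)\ge t^2\Psi(x)$ for $t\in[0,1]$.*

*(b) For bounded $Y$, the functional $\Gamma_Y(q)=\log\langle e^Y,q\rangle-\langle Y,q\rangle$ is concave, and $0\le\Gamma_Y\le\Psi(\operatorname{osc}Y)$.*

*Proof.* (a) The maximizer in (3) is $p(x)=1/x-1/(e^x-1)$, and differentiation gives $\Psi'(x)=xp(1-p)\in[0,1]$. The number $p(x)$ is the mean of the density proportional to $e^{-xt}$ on $[0,1]$, so it decreases from $1/2$. Thus $\Psi'(x)/x$ is nonincreasing, which gives $\Psi(tx)\ge t^2\Psi(x)$. Taking $p=1/2$ in (3) gives $\Psi(1)\ge\log\cosh\frac12>\frac1{10}$. The lower bound follows from the scaling inequality for $x\le1$, and from convexity of $\Psi$ for $x\ge1$.

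(b) Concavity is clear, and $\Gamma_Y\ge0$ by Jensen's inequality. Shift $Y$ into $[0,x]$ with $x=\operatorname{osc}Y$. Then $e^Y\le1+(e^x-1)Y/x$, and we take $p=\langle Y,q\rangle/x$ in (3). ∎

### B.2 Proof of Theorem 1

We work statewise. Write $V_k=V^{\pi_k}$, $G_k=G_{Q^{\pi_k}}$ and
$$B_k=\mathcal TV_k-V_k=\tau\mathsf{KL}(\pi_k\|G_k),\qquad I_k=\mathcal T^{\pi_{k+1}}V_k-V_k=B_k-\tau\mathsf{KL}(\pi_{k+1}\|G_k),$$
where we used (1). Comparing $\pi_{k+1}$ with any $q$ in (2) gives
$$I_k\ge B_k-\tau\mathsf{KL}(q\|G_k)-\mathcal C(q,\pi_k)-2\varepsilon.\tag{6}$$
With $q=\pi_k$ this reads $I_k\ge-2\varepsilon$. Therefore
$$V_{k+1}-V_k=\sum_{n\ge0}(\gamma P^{\pi_{k+1}})^nI_k\ge I_k-\frac{2\gamma\varepsilon}{1-\gamma}.$$
Contraction of $\mathcal T$ gives $B_k\ge V^\star-V_k-\gamma E_k$. So if $I_k\ge tB_k-h-2\varepsilon$ at every state, for some $t\in(0,1]$ and $h\ge0$, then
$$E_{k+1}\le\big(1-t(1-\gamma)\big)E_k+h+\frac{2\varepsilon}{1-\gamma}.\tag{7}$$

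(i) By Lemma 2, $Y=\log(G_k/\pi_{k+1})$ has oscillation at most $(b+2\varepsilon)/\tau$. By Lemma 4,
$$\tau\mathsf{KL}(\pi_{k+1}\|G_k)=\tau\Gamma_Y(\pi_{k+1})\le\tau\Psi(\beta)+2\varepsilon .$$
Apply (7) with $t=1$ and $h=\tau\Psi(\beta)$.

(ii) We have $\operatorname{osc}V^\star\le\operatorname{osc}r/(1-\gamma)$ and $\mathcal F\le b/(1-\gamma)$. By (i), for all large $k$,
$$\operatorname{osc}Q^{\pi_k}(s,\cdot)\le\frac{\operatorname{osc}r}{1-\gamma}+\gamma E_k\le\Delta .$$
Let $q$ be the error-free update of $\pi_k$ with step size $\eta/2$. Abbreviate $K=\tau\mathsf{KL}(q\|G_k)$ and $\mathcal C=\mathcal C(q,\pi_k)$. Optimality of $q$ gives $K+2\mathcal C\le B_k$.

By Lemma 2, $\int|\nabla\log(q/G_k)|^2dq=8\mathcal C/(\eta\tau^2)$. Lemma 3 then gives $2\mathcal C\ge\lambda\eta\tau K/2$. Hence
$$B_k-K-\mathcal C\ge\frac{B_k-K}2\ge tB_k,\qquad t=\frac{\lambda\eta\tau}{2(2+\lambda\eta\tau)} .$$
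By (6), we may apply (7) with this $t$ and $h=0$. ∎

### B.3 Proofs of Theorem 2 and Corollary 2

Call $x_0,\dots,x_n$ a *$w$-chain* if $|x_i-x_{i+1}|=w$, if $|x_i-x_j|\ge w$ for $i\ne j$, and if the balls $B(x_i,w/2)$ lie in $\mathcal A$. Put $\theta=w^2/(2\eta)$.

**Lemma 5 (Ratchet).** *Let $x_0,\dots,x_n$ be a $w$-chain. Let $0=\Phi_0\le\Phi_j\le\Phi_n$ satisfy $|\Phi_i-\Phi_j|\le c(x_i,x_j)$, and suppose $y=(\Phi_n-2\theta)/\tau>0$. For $\alpha\in(0,1/2)$ put*
$$\xi=\min\Big\{\frac w{8D},\ \frac\alpha2,\ \frac{\alpha^4\Psi(y)^2}{800\,\beta^3n^5}\Big\}.$$
*There are a smooth one-state reward with $\operatorname{osc}r\le5b+C_{\mathcal A}\tau\log(1/\xi)$, and smooth i.i.d. mean-zero errors with $|e_k|\le w^2/\eta$ and $|\nabla e_k|\le3w/\eta$, such that for every $\pi_0$,*
$$\liminf_k\mathbb E\,E_k\ge(1-2\alpha)\frac{\tau\Psi(y)}{1-\gamma}.$$

*Proof.* Note that $2\theta<\Phi_n\le b$.

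**Step 1: the errors.** Let $\hat c_{ij}$ be the shortest-path metric on $\{0,\dots,n\}$ for the complete graph with edge weights $c(x_i,x_j)$. Then
$$|\Phi_i-\Phi_j|\le\hat c_{ij}\le c(x_i,x_j),\qquad\hat c_{i,i+1}=\theta ,$$
the last because every edge weighs at least $\theta$. Define the tent centered at $i$ by
$$t^i_j=(2\theta+\Phi_j-\Phi_i-\hat c_{ij})_+\in[0,2\theta],$$
and put
$$f^i_j=t^i_j-\Phi_j=\max\{-\Phi_j,\ 2\theta-\Phi_i-\hat c_{ij}\}.$$
Both terms of the maximum are $1$-Lipschitz in $j$ for $\hat c$, and the second attains the maximum when $|i-j|\le1$. Hence
$$f^i_j-f^i_{j'}\le c(x_j,x_{j'})\ \text{ for all }j,j',\qquad f^i_i-f^i_{i\pm1}=\theta.\tag{8}$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,\frac18]$, $\chi=0$ on $[\frac12,\infty)$ and $|\chi'|\le3$. Extend any vector $(g_j)$ to the function $g(a)=\sum_jg_j\chi(|a-x_j|/w)$. At most one term is nonzero at each $a$. This defines functions $t^i$, $\Phi$ and $f^i=t^i-\Phi$, with $|f^i|\le b$.

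Let $\bar t$ be the average of the $t^i$, and set
$$e_k=t^{i_k}-\bar t,\qquad i_k\ \text{i.i.d. uniform on }\{0,\dots,n\}.$$
These errors have mean zero, $|e_k|\le2\theta$ and $|\nabla e_k|\le6\theta/w$.

**Step 2: the reward.** Let $Y=(\bar t-\Phi)/\tau$. Then $\operatorname{osc}Y\le2\beta$ and $y'=Y(x_0)-Y(x_n)\ge y$. Let $p$ attain the maximum in (3) at $y'$.

Let $\nu_j$ be a smooth density supported in $B_j=B(x_j,\xi D)$ and bounded by $C_d(\xi D)^{-d}$. The functions $Y$ and $f^i$ are constant on each $B_j$. With $\zeta=\xi e^{-3\beta}$, define
$$\rho=(1-\alpha)\big(p\nu_0+(1-p)\nu_n\big)+\frac{\alpha-\zeta}{n+1}\sum_j\nu_j+\frac\zeta{|\mathcal A|},\qquad r=\tau\log\rho+\tau Y .$$
Since $\max\rho/\min\rho\le C_{\mathcal A}e^{3\beta}\xi^{-d-1}$, the bound on $\operatorname{osc}r$ holds. By concavity and nonnegativity of $\Gamma_Y$,
$$\Gamma_Y(\rho)\ge(1-\alpha)\Psi(y')\ge(1-\alpha)\Psi(y).\tag{9}$$

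We show that the iterates approach $\rho$ rather than $G_r$. If $i_k=i$, then $r+e_k=\tau\log\rho+f^i$. So $\pi_{k+1}$ minimizes
$$\tau\mathsf{KL}(q\|\rho)+\mathcal N_i(q,\pi_k),\qquad\text{where }\ \mathcal N_i(q,\mu)=\mathcal C(q,\mu)-\langle f^i,q-\mu\rangle.\tag{10}$$

**Step 3: reduction to the chain.** Let $\mathcal K$ be the set of probability densities $q\le e^{3\beta}\rho$. By Lemma 2, $\operatorname{osc}\log(\pi_k/\rho)\le3\beta$ for $k\ge1$, so $\pi_k\in\mathcal K$. Every $q\in\mathcal K$ has mass at most $\xi$ outside $\bigcup_jB_j$.

Partition $\mathcal A$ into the cells $A_j=B_j$ for $j\ge1$ and the remainder $A_0\supset B_0$. Write $\bar q=\sum_jq(A_j)\delta_{x_j}$. For $q\in\mathcal K$,
$$\mathsf W_1(q,\bar q)\le2\xi D,\qquad|\langle f^i,q-\bar q\rangle|\le2b\xi .$$
The cost $c$ is $(D/\eta)$-Lipschitz in each variable. By gluing couplings, $\mathcal C$ is $(D/\eta)$-Lipschitz in each argument for $\mathsf W_1$. Hence
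$$|\mathcal N_i(q,\mu)-\mathcal N_i(\bar q,\bar\mu)|\le12b\xi\qquad(q,\mu\in\mathcal K).$$

By (8), $\mathcal N_i(\bar q,\bar\mu)\ge0$ always. Equality holds if $\bar q$ is obtained from $\bar\mu$ by moving some mass, possibly none, to $x_i$ from one of $x_{i\pm1}$.

Let $L_k=\mathsf{KL}(\pi_k\|\rho)$ and $k\ge1$. If $q\in\mathcal K$ and $\bar q$ is obtained from $\bar\pi_k$ in this way with $i=i_k$, then minimality in (10) gives
$$L_{k+1}\le\mathsf{KL}(q\|\rho)+24\beta\xi.\tag{11}$$

**Step 4: contraction.** Let $\rho_j=\rho(A_j)$, so that $\rho_j\ge\rho_*:=\alpha/(2n+2)$, and let $z_j=\pi_k(A_j)/\rho_j$. Let $q^0$ equal $z_j\rho$ on each $A_j$. Then $q^0\in\mathcal K$ is admissible in (11) for every value of $i_k$. By data processing,
$$\Lambda:=\mathsf{KL}(q^0\|\rho)=\mathsf{KL}(\bar\pi_k\|\bar\rho)\le L_k .$$

Choose a neighboring pair $j,j+1$ maximizing $Z=|z_j-z_{j+1}|$. Bounding KL by $\chi^2$ gives
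$$\Lambda\le\sum_l\rho_l(z_l-1)^2\le n^2Z^2/4 .$$
Define $q^1\in\mathcal K$ by replacing $z_j$ and $z_{j+1}$ with their $\rho$-weighted average. This moves mass
$$\frac{\rho_j\rho_{j+1}}{\rho_j+\rho_{j+1}}Z\ge\frac{\rho_*Z}2$$
to the member of the pair with the smaller $z$. So $q^1$ is admissible in (11) when $i_k$ is that member, an event of conditional probability $1/(n+1)$.

The ratio $q^1/\rho$ is constant on $A_j\cup A_{j+1}$, and $q^0=q^1$ elsewhere. Together with Pinsker's inequality, this gives
$$\Lambda-\mathsf{KL}(q^1\|\rho)=\mathsf{KL}(q^0\|q^1)\ge\frac{\rho_*^2Z^2}2\ge\frac{2\rho_*^2}{n^2}\Lambda .$$
Since $2\rho_*^2/(n^2(n+1))\ge\alpha^2/(16n^5)$, we conclude that
$$\mathbb E\,L_{k+1}\le\Big(1-\frac{\alpha^2}{16n^5}\Big)\mathbb E\,L_k+24\beta\xi .$$
Hence $\limsup_k\mathbb E\,L_k\le384\,\beta\xi n^5/\alpha^2$.

**Step 5: the loss.** Since $G_r\propto\rho\,e^Y$, Pinsker's inequality gives
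$$\mathsf{KL}(\pi_k\|G_r)=L_k+\Gamma_Y(\rho)-\langle Y,\pi_k-\rho\rangle\ge\Gamma_Y(\rho)-2\beta\sqrt{L_k/2}.$$
By Jensen's inequality and the choice of $\xi$,
$$\limsup_k\mathbb E\big[2\beta\sqrt{L_k/2}\big]\le\frac{\sqrt{768\,\beta^3\xi n^5}}\alpha\le\alpha\Psi(y).$$
Combining this with (9) proves the lemma. ∎

*Proof of Theorem 2.* Fix $\kappa<\kappa_1<\kappa_2<\kappa(\mathcal A)$. By shrinking a curve slightly toward an interior point, we find $\psi$ in the interior of $\mathcal A$ satisfying (4) with constant $\kappa_2$.

Let $w=\delta D$, $t_0=0$ and $x_i=\psi(t_i)$. As long as $|\psi(1)-x_i|>w$, set
$$t_{i+1}=\max\{t:|\psi(t)-x_i|\le w\}.\tag{12}$$
Then $|x_{i+1}-x_i|=w$, and all later points are farther than $w$ from $x_i$. For small $\delta$ this is a $w$-chain. By comparing volumes, it stops at some $n\le(2/\delta)^d$. At that index, (4) gives $\kappa_2(1-t_n)\le\delta^2$.

Take $\Phi_i=\kappa_2bt_i$. Then (4) gives $|\Phi_i-\Phi_j|\le c(x_i,x_j)$, and $y\ge(\kappa_2-3\delta^2)\beta\ge\kappa_1\beta$ for small $\delta$. Choose $\alpha$ with $(1-2\alpha)\kappa_1^2=\kappa^2$. Lemmas 4 and 5 give the loss $\kappa^2\mathcal F$ and the stated bounds on the errors.

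Finally, $\Psi(y)^2/\beta^3\ge\kappa_1^4\min\{\beta,1/\beta\}/100$. So $\log(1/\xi)\le C(\log(1/\delta)+|\log\beta|)$. Add a constant to $r$ to make its minimum zero. ∎

*Proof of Corollary 2.* Here $b\le1/10$ and $|\log\beta|\le c_*/\tau+O(\log(1/\tau))$.

For (a), take $\delta=\min\{1,D\}e^{-c_*/\tau}$ in Theorem 2. The reward range is at most $\frac12+2Cc_*+o(1)$, which is below $1$ for a sufficiently small $c_*\le1/4$.

For (b), we have $\Delta\le2/(1-\gamma)$ for small $\tau$. Theorem 1(ii) bounds the loss by $O(\tau^{-1}e^{-2/\tau})$, while $\mathcal F\ge b^2/10\ge D^4e^{-1/(2\tau)}/40$. ∎

### B.4 Proof of Proposition 2

(a) Write $F_\mu$ for the distribution function of $\mu$. Let $\rho,\tilde\rho$ be the updates of $\mu,\tilde\mu$ with critics $f,\tilde f$. Suppose that $\tilde f-f$ is nondecreasing and $F_{\tilde\mu}\le F_\mu$. We claim that $F_{\tilde\rho}\le F_\rho$.

If not, let $x$ be the largest maximizer of $F_{\tilde\rho}-F_\rho$. It is an interior point, and the densities are continuous. So $\tilde\rho(x)=\rho(x)$, and $\tilde\rho(x')<\rho(x')$ for some $x'>x$ arbitrarily close to $x$. By Lemma 2, $\tilde\varphi-\varphi$ is larger at $x'$ than at $x$. Thus $\tilde\varphi'>\varphi'$ on a subset of $(x,x')$ of positive measure. Optimal maps on the line are monotone, so at almost every point $a$ of that subset,
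$$F_{\tilde\rho}(a)=F_{\tilde\mu}(a-\eta\tilde\varphi'(a))\le F_\mu(a-\eta\varphi'(a))=F_\rho(a).$$
This contradicts $F_{\tilde\rho}>F_\rho$ near $x$, and proves the claim.

Consequently $F_{\pi_k}$ lies between the distribution functions of the error-free iterates for the rewards $r(a)\pm\varepsilon a$. By Theorem 1(ii), those iterates converge to $G^\pm=G_{r\pm\varepsilon a}$. The function $F_{G_r}$ also lies between $F_{G^+}$ and $F_{G^-}$. Therefore
$$\limsup_k\mathsf W_1(\pi_k,G_r)\le\langle a,G^+-G^-\rangle=\frac1\tau\int_{-\varepsilon}^{\varepsilon}\operatorname{Var}(G_{r+ta})\,dt\le\frac{\varepsilon D^2}{2\tau}.$$
The function $u=\tau\log(\pi_k/G_r)$ is $(\varepsilon+D/\eta)$-Lipschitz, and $\langle u,G_r\rangle\le0$. So $\tau\mathsf{KL}(\pi_k\|G_r)\le(\varepsilon+D/\eta)\,\mathsf W_1(\pi_k,G_r)$, which proves (a).

(b) Fix $m\in(1,2)$. Lemma 1 gives a curve in the interior of $\mathcal A$ with $|\psi(t)-\psi(t')|^m\ge c_0|t-t'|$. The chain (12) satisfies $|x_i-x_j|^2\ge c_0w^{2-m}|t_i-t_j|$, and $t_n\to1$ as $w\to0$.

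Apply Lemma 5 with $\Phi_i=c_0w^{2-m}t_i/(2\eta)$, $\alpha=1/4$ and $w=\eta\varepsilon/3$. For small $\varepsilon$, the loss is at least a constant times $\varepsilon^{4-2m}$. Choose $m$ with $4-2m<\nu$. ∎

### B.5 Proof of Theorem 3

For a critic $f$ on $[-1,1]$, define the *regret* of a move from $y$ to $x$ by
$$R_f(x,y)=\max_a\{f(a)-c(a,y)\}-\big(f(x)-c(x,y)\big)\ge0.$$
Call $f\in C^1$ an *$(M,\vartheta)$-wave* if $|f'(a)+M\sin(\omega a-\vartheta)|\le M/4$ for all $a$.

**Lemma 6 (Barrier).** *Let $f$ be an $(M,\vartheta)$-wave with $\eta M\omega\le1/10$. Let $z,z'\in\mathbb R$ satisfy $\omega z\equiv\vartheta+\pi/2\pmod{2\pi}$ and*
$$z'\ge\max\{z-\eta M/8,\ -1+\eta M/8\}.$$
*If $x,y\in[-1,1]$ satisfy $y\le z$ and $x>z'$, then $R_f(x,y)\ge\eta M^2/32$.*

*Proof.* The derivative of $f(a)-c(a,y)$ is at most $f'(a)-(a-z)/\eta$.

On $[z-\eta M/4,\,z+2\eta M]$ we have $\sin(\omega a-\vartheta)\ge\cos\frac15\ge\frac34$, so the derivative is at most $-M/2+M/4$. For larger $a$ it is at most $5M/4-2M$. It is therefore at most $-M/4$ throughout $[z'-\eta M/8,\,x]\subset[-1,1]$. Integrate over this interval. ∎

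**Step 1: the values.** Let $\ell_j=20^{-j}$. For a policy $\pi$, let $m(s)$ be its mean action at $s$, and let $h=\sup_s|\tau\mathsf H(\pi(\cdot|s))|$. Let $U$ be the bounded solution of
$$U(s)=\ell_{|s|}m(s)-\tau\mathsf H(\pi(\cdot|s))+\gamma\sum_iP^\pi(si|s)U(si).$$
The children of a state have total probability $1/2$ for every action. Substituting into the Bellman equation shows that $V^\pi=U+\gamma U(\varnothing)/(2-2\gamma)$. Thus, for $|s|=j$,
$$V^\pi(\varnothing)=\frac{1-\gamma/2}{1-\gamma}\,U(\varnothing),\qquad|U(s)-\ell_jm(s)|\le\frac{\ell_j}{39}+2h,\tag{13}$$
$$\partial_aQ^\pi(s,a)=\ell_j-\frac{1000}6\sum_iU(si)\sin(\omega a-\alpha_i).\tag{14}$$
We write $m_k,h_k,U_k$ for these quantities at $\pi_k$.

**Step 2: the errors.** Choose $N\ge1$ with $M_N:=120\,\ell_N\le\varepsilon$, and put $M_j=250\,\ell_{j+1}$ for $j<N$. Every $M_j$ is at most $12.5$, so $\eta M_j\omega\le1/10$. Let $M_*=\min_jM_j$, and choose an integer $T$ with $2\pi\omega^N/T\le\eta M_*/8$.

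For real $t$, define recursively
$$\vartheta_t(\varnothing)=-2\pi t/T,\qquad p_t(si)=\cos(\vartheta_t(s)-\alpha_i),\qquad\vartheta_t(si)=\omega\,p_t(si).$$
For $1\le|s|\le N$, the function $t\mapsto p_t(s)$ is $T$-periodic and $(\eta M_*/8)$-Lipschitz. It maps onto $[-1,1]$ because $\omega\ge\pi$. Set
$$e_k(s,a)=\frac{M_N}\omega\cos(\omega a-\vartheta_k(s))\quad\text{if }|s|=N,$$
and $e_k(s,a)=0$ otherwise. These errors are periodic, have size $\varepsilon$, and do not depend on $\tau$.

Below, $o(1)$ denotes a quantity that tends to zero with $\tau$ and does not depend on $k$, $s$ or $\pi_0$.

**Step 3: entropy and regret are small.** Fix $s$, and glue optimal couplings of successive iterates into a process $X_k\sim\pi_k(\cdot|s)$. Let $f_k=Q^{\pi_k}(s,\cdot)+e_k(s,\cdot)$.

As a competitor in (2), move each $y$ to a uniform point of an interval of length $\tau\le1$ in $[-1,1]$ that contains the smallest maximizer of $f_k-c(\cdot,y)$. The resulting density is at most $1/\tau$. Hence
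$$\mathbb E\,R_{f_k}(X_{k+1},X_k)+\tau\mathsf H(\pi_{k+1}(\cdot|s))\le\tau\big(\operatorname{Lip}f_k+2/\eta+\log(1/\tau)\big).$$
We have $\mathsf H\ge-\log2$. By (13) and (14), $\operatorname{Lip}f_k\le C(1+h_k)$ with $C$ absolute. So both $h_{k+1}$ and the expected regret are at most $C\tau h_k+o(1)$. For small $\tau$ and all large $k$, it follows that
$$h_k=o(1),\qquad\mathbb E\,R_{f_k}(X_{k+1},X_k)=o(1).\tag{15}$$

**Step 4: induction up the tree.** Call $s$ *driven* if $f_k$ is an $(M_{|s|},\vartheta_k(s))$-wave for all large $k$.

At depth $N$, (13)–(15) give $|\partial_aQ^{\pi_k}|\le\ell_N+520\,\ell_{N+1}\le M_N/4$ for small $\tau$. So every state at depth $N$ is driven.

Suppose $s\ne\varnothing$ is driven, and let $z_k=p_k(s)+\pi/(2\omega)$. Apply Lemma 6 with $(z,z')=(z_k,z_{k+1})$. By (15) and Markov's inequality,
$$\Pr(X_k\le z_k,\ X_{k+1}>z_{k+1})=o(1).\tag{16}$$
At least once in each period we have $z_k\ge1$, and then $X_k\le z_k$ surely. A union bound over at most $T$ steps gives $\Pr(X_k>z_k)=o(1)$ for all large $k$. The reflection $a\mapsto-a$ gives the same bound for the event $X_k<p_k(s)-\pi/(2\omega)$. Thus
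$$|m_k(s)-p_k(s)|\le\frac\pi{2\omega}+o(1)\le0.01 .$$

Now let $|s|=j<N$, and suppose that all three children of $s$ are driven. By (13),
$$|U_k(si)-\ell_{j+1}\cos(\vartheta_k(s)-\alpha_i)|\le0.04\,\ell_{j+1}.$$
We have the identity $\sum_i\cos(\vartheta-\alpha_i)\sin(\omega a-\alpha_i)=\frac32\sin(\omega a-\vartheta)$. So (14) gives
$$|\partial_aQ^{\pi_k}(s,a)+M_j\sin(\omega a-\vartheta_k(s))|\le\ell_j+20\,\ell_{j+1}\le M_j/4 .$$
Hence $s$ is driven. After $N$ such steps, the root is driven for all small $\tau$.

**Step 5: the root.** For a large $k$, choose an integer $n$ such that $z_t=(\vartheta_t(\varnothing)+\pi/2+2\pi n)/\omega$ satisfies
$$-1+\frac{\pi}{2\omega}\le z_k<-1+\frac{5\pi}{2\omega}.$$
This barrier moves left at speed $2\pi/(\omega T)$, so $z_{k-T'}\ge1$ for $T'=\lceil\omega T/\pi\rceil$. The bound (16) applies to each of the $T'$ intervening steps. Therefore
$$m_k(\varnothing)\le-1+\frac{5\pi}{2\omega}+o(1)\le-0.99,$$
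and (13) gives $U_k(\varnothing)\le-0.95$.

The policy that is uniform on $[0.99,1]$ at every state has $U(\varnothing)\ge0.95$ for small $\tau$. By (13), for all large $k$,
$$V^\star(\varnothing)-V^{\pi_k}(\varnothing)\ge1.9\cdot\frac{1-\gamma/2}{1-\gamma}\ge\frac{0.9}{1-\gamma}.\qquad∎$$
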